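\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\problem}[2]{\par\medskip\noindent
\fbox{\begin{tabular}{lp{13cm}}{\em Input:}&#1\\{\em Problem:}&#2\end{tabular}}\par\medskip}

\begin{document}

\title{Stopwatch Automata up to a Tolerance:\\ Checking and Designing Laws with Large Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stopwatch automata whose actions reset or copy stopwatches and whose guards compare sums of stopwatches with constants. The automaton of M\"uller and Joosten for Regulation 561 can be put in this form. We prove that, up to a factor $1+\eps$ in the guards, every accepting computation can be replaced by a nested periodic one, described by a number of symbols that is independent of the constants. Hence the set of all constants that make such a law consistent has a computable semialgebraic approximation, in discrete and in continuous time.

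In discrete time and with the same tolerance, model-checking and scheduling take linear time, and consistency-checking takes time polynomial in the binary length of the constants. These bounds hide factors that depend on $\eps$ and on the automaton without its constants. They extend to monadic second-order logic with duration constraints on letters and on outermost existentially quantified sets.
\end{abstract}

\section{Tolerance and algorithmic law}

Under the European transport Regulation 561, a truck driver needs a break after 270 minutes of driving and may drive at most 3360 minutes in a week. M\"uller and Joosten \cite{MJ} formalize the regulation by a stopwatch automaton, and propose such automata as a general model for laws about sequences of activities. With $c$ stopwatches and constants up to $t$, their model-checker pays a factor of about $t^c$ per letter. For Regulation 561 their estimate of this factor exceeds $10^{39}$. They ask whether model-checking is fixed-parameter tractable when the constants are not counted in the parameter, and they show that it is not, unless the W-hierarchy collapses to $\mathsf{FPT}$.

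Their reduction relies on the exact values of the stopwatches. We ask how much of the difficulty remains when a limit may be missed by a small fraction.

\subsection{Computational problems with a tolerance}\label{sec:problems}

We split a law into its wording and its constants. The wording is a {\em scheme} $\A$: a stopwatch automaton with variables $\bar t=(t_1,\ldots,t_k)$ in place of constants (see Section~\ref{sec:schemes}). For $\rho\ge1$, a computation is {\em $\rho$-legal} if it is accepting once the right-hand side of each inequality in a guard is multiplied by $\rho$. Thus $x\le270$ becomes $x\le270\rho$, and $45\le x$ becomes $45\le\rho x$. A word is $\rho$-legal if a $\rho$-legal computation reads it. {\em Legal} means 1-legal. Throughout, the {\em tolerance} $\eps$ is a rational with $0<\eps\le1/2$.

\paragraph{Model-checking} We allow either answer on words that are almost legal. A rejection is always justified by the law as written.
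\problem{$\A$, $\bar t$, $\eps$ and a word $w$.}{accept if $w$ is legal, reject if $w$ is not $(1+\eps)$-legal.}

\paragraph{Scheduling} The schedule may use the tolerance, but it must be at least as good as every legal one. We write $\#_a(v)$ for the number of occurrences of $a$ in $v$.
\problem{$\A$, $\bar t$, $\eps$, a word $w$, a letter $a$ and $n\in\N$.}{output $v$ of length $n$ such that $wv$ is $(1+\eps)$-legal and $\#_a(v)\ge\#_a(v')$ for all $v'$ of length $n$ with $wv'$ legal; if there is no such $v'$, the output ``illegal'' is also allowed.}

\paragraph{Consistency-checking} Let $\Con_\rho(\A)$ be the set of $\bar t\in\R_{\ge0}^k$ for which a $\rho$-legal computation exists.
\problem{$\A$, $\bar t$ and $\eps$.}{accept if $\bar t\in\Con_1(\A)$, reject if $\bar t\notin\Con_{1+\eps}(\A)$.}

\paragraph{Design} The exact versions of these three problems are posed in \cite{MJ}. We add a fourth. A legislator who has fixed the wording wants to know which constants can be complied with. Recall that a set is {\em semialgebraic} if a Boolean combination of polynomial inequalities defines it; our polynomials have integer coefficients.
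\problem{$\A$ and $\eps$.}{define a semialgebraic set $S$ with $\Con_1(\A)\subseteq S\subseteq\Con_{1+\eps}(\A)$.}
\noindent Neither the constants nor their ratios are bounded here, so it is not evident that $S$ exists.

\subsection{Contribution and outline}

Our main result concerns {\em threshold schemes}, whose guards compare sums of stopwatches with constants. If such a law can be complied with at all, then it can be complied with, up to the tolerance, by following a {\em timetable} like
$$
\big((\textit{drive}^{270}\,\textit{break}^{45})^{2}\ \textit{daily rest}^{660}\big)^{5}\ \textit{weekly rest}^{2700}.
$$
The exponents depend on the constants, but the size of the expression is bounded independently of them. This solves the design problem and makes consistency-checking fixed-parameter tractable. Model-checking and scheduling are solved by a separate, simpler argument.

Section~\ref{sec:survey} reviews earlier work and states the results. Section~\ref{sec:schemes} defines schemes, and Section~\ref{sec:561} treats Regulation 561. Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:discussion} shows some limits.

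\section{Large constants in earlier work}\label{sec:survey}

\subsection{Exact methods}

The classical translations of timed logics into automata, such as \cite{AH} for $\mathsf{TPTL}$ and \cite{Hansen} for the discrete duration calculus, are at least exponential in the values of the constants; see the survey in \cite{MJ}. The algorithms of \cite{MJ} are polynomial in these values, with a degree that grows with the number of stopwatches.

In continuous time, exact consistency is undecidable for stopwatch automata \cite{HKPV}. Whether {\em some} choice of constants is consistent, when certain constants are required to coincide, is undecidable even for timed automata \cite{AHV}. Tan and Wang \cite{TW} recently proved this in discrete time for two clocks and two unknown constants. Terminating synthesis procedures therefore impose restrictions, for example a bounded range for the constants \cite{ALR}.

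\subsection{Approximate methods}

Perturbation is a known remedy for undecidability in timed and hybrid systems \cite{Puri,Fraenzle,GAC}. These works treat given constants or bounded domains. For fixed constants, a sufficiently fine grid does approximate a stopwatch automaton. But the size of the grid depends on the ratios of the constants, so it yields neither fixed-parameter tractability nor a solution of the design problem.

For a given input structure, Lampis \cite{Lampis} obtains approximation schemes by rounding the numbers in a dynamic program. Dreier and Rossmanith \cite{DR} evaluate formulas with the kind of tolerance used here. The closest result on model-checking is the meta-theorem of Dreier, Ganian and Hamm \cite{DGH}. Their logic compares sizes of outermost existential sets freely, and allows one term with universally quantified sets in each block of a formula. By encoding computations as sets, it yields a fixed-parameter tractable model-checker with tolerance for threshold schemes, so we do not claim that fact as new. We obtain linear time and an optimal exponent. We also allow comparisons between stopwatches, and a logic with any number of duration constraints under alternating quantifiers. Consistency and design quantify over all words and are outside the scope of these methods.

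The closest precursor of our main result is due to Colcombet and Daviaud \cite{CD}. They compare distance automata up to a factor $1+\eps$ with the help of Simon's factorization forests \cite{Simon}, and we borrow this use of forests. Distance automata accumulate one quantity, which is never reset or tested. Our automata test many quantities from above and from below, arbitrarily often and at unrelated scales. Rational growth exponents, as in Corollary~\ref{cor:power} below, were computed for max-plus automata in \cite{CDZ}.

\subsection{Stopwatch automata up to a tolerance: summary}

The size $\|\A\|$ of a scheme involves no constants. Constants in the input are rationals written in binary, and $\|\bar t\|$ is their total length. Time is measured on a random access machine with logarithmic word length. In model-checking and scheduling, a comparison with a constant counts as one step.

\begin{theorem}\label{thm:timetable}
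From a threshold scheme $\A$ and $\eps$ one can compute $N\in\N$ such that the following holds in discrete and in continuous time. For every $\bar t\in\Con_1(\A)$, some computation that is $(1+\eps)$-legal for $\bar t$ has a timetable of size at most $N$.
\end{theorem}

\begin{theorem}\label{thm:design}
There is an algorithm that solves the design problem for threshold schemes, in discrete and in continuous time.
\end{theorem}

\begin{corollary}\label{cor:consistency}
For threshold schemes, in discrete and in continuous time:
\begin{enumerate}\itemsep=0pt
\item[(a)] Consistency-checking with tolerance $\eps$ takes time $f(\|\A\|,\eps)\cdot\|\bar t\|^{O(1)}$ for a computable $f$.
\item[(b)] There is an algorithm that, given $\A$, $\eps$ and a semialgebraic set $P$, accepts if $P$ meets $\Con_1(\A)$ and rejects if $P$ does not meet $\Con_{1+\eps}(\A)$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:design} also has a consequence in which no tolerance occurs. It describes how generous the upper limits of a law must be when its demands grow.

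\begin{corollary}\label{cor:power}
Consider a threshold scheme in discrete time. Let some lower limits equal $\ell$, let some upper limits equal $m$, and fix natural numbers for all other constants. Let $g(\ell)$ be the least $m\in\N$ for which a legal computation exists, or $\infty$ if there is none. Then $g$ is eventually $\infty$, or eventually $0$, or
$$g(\ell)=(C+o(1))\cdot\ell^{\alpha}$$
for a rational $\alpha$ and a real $C>0$. One can compute which case holds, the exponent $\alpha$, and $C$ to any precision.
\end{corollary}

The next theorem holds for all schemes, including those that compare stopwatches with each other. The {\em dimension} $d$ of a scheme is defined in Section~\ref{sec:tests}. It is at most $c+2k$ if all actions are resets and each inequality mentions one stopwatch.

\begin{theorem}\label{thm:mc}
In discrete time, scheduling with tolerance $\eps$ for a scheme of dimension $d$ takes time
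$$\|\A\|^{O(1)}\cdot(d/\eps)^{O(d)}\cdot(|w|+n+1).$$
The same bound, with $n=0$, holds for model-checking with tolerance $\eps$.
\end{theorem}

Finally, the law need not be written as an automaton. {\em Duration sentences} (Section~\ref{sec:logic}) extend $\mathsf{MSO}$ by limits on the time that letters, or outermost existentially quantified sets, occupy in intervals.

\begin{theorem}\label{thm:logic}
There is a computable $f$ such that, for duration sentences $\varphi$ over finite words and with tolerance $\eps$, model-checking and scheduling take time $f(\|\varphi\|,\eps)\cdot(|w|+n+1)$, and consistency-checking takes time $f(\|\varphi\|,\eps)\cdot\|\bar t\|^{O(1)}$.
\end{theorem}

\section{Stopwatch schemes}\label{sec:schemes}

A scheme works like an automaton of \cite{MJ}. While it waits in a state, it reads the letter of that state and the active stopwatches advance. Transitions take no time. They test the stopwatches and then reset or copy some of them.

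\subsection{Schemes and computations}

\begin{definition}
A {\em scheme} $\A$ consists of a finite set $Q$ of states with two distinct members {\em start} and {\em accept}, a labeling $\lambda:Q\to\Sigma$, a set $X$ of $c\ge1$ stopwatches, a set of {\em active} stopwatches for each state, a list of $k$ atoms, and a finite set of transitions.
\begin{enumerate}\itemsep=0pt
\item[--] {\em Atom} $i$ has, for some $Y,Z\subseteq X$, one of the two forms
$$\textstyle\sum_{x\in Y}x\ \le\ \sum_{x\in Z}x+t_i,\qquad\qquad \sum_{x\in Y}x+t_i\ \le\ \sum_{x\in Z}x.$$
It is {\em upper} if it has the first form and $Z=\emptyset$, and {\em lower} if it has the second form and $Y=\emptyset$.
\item[--] A {\em transition} leads from a state other than {\em accept} to a state. It has a {\em guard}, which is a set of atoms, and an {\em action}, which is a matrix in $\{0,1\}^{X\times X}$ with at most one 1 in each row.
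\end{enumerate}
$\A$ is a {\em threshold scheme} if all its atoms are upper or lower.
\end{definition}

An assignment is a column vector $\xi\in\R_{\ge0}^X$. An action $M$ maps it to $M\xi$, so each stopwatch is kept, reset, or overwritten by another one. Vectors are compared coordinatewise.

A {\em delay} is a pair $(q,\tau)$ with $q\ne\textit{accept}$, where $\tau\in\N$ in {\em discrete time} and $\tau\in\R_{\ge0}$ in {\em continuous time}. It leads from $q$ to $q$ and adds $\tau$ to the stopwatches active in $q$. In discrete time it reads $\lambda(q)^\tau$. A {\em step} is a delay or a transition. A {\em computation} is a finite sequence of steps, each starting where the previous one ends; guards are ignored at this point. It is {\em $\rho$-legal for $\bar t$} if it leads from {\em start} to {\em accept} and, when it is executed from the zero assignment, each transition finds all atoms of its guard true with their right-hand sides multiplied by $\rho$.

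The stopwatches of \cite{MJ} stop at a bound, while ours are unbounded. For a threshold scheme with given constants, imposing a common bound above all constants does not change legality.

\subsection{Effects and tests}\label{sec:tests}

Let $\M$ be the monoid generated by the actions. Its members have at most one 1 per row, so $|\M|\le(c+1)^c$. A computation $u$ maps $\xi$ to $M_u\xi+s_u$, where $M_u\in\M$ and $s_u\ge0$.

Let $A_i$ be the matrix whose two rows are the indicator vectors of the sets $Y$ and $Z$ of atom $i$. A {\em test} of $u$ is an occurrence of an atom $i$ in the guard of one of its transitions. If $v$ is the part of $u$ before that transition, then the test has {\em kind} $(i,A_iM_v)$ and {\em offset} $A_is_v$. Thus a test of kind $(i,B)$ and offset $o$ sees the two sums $B\xi+o$ when $u$ is started from $\xi$. The entries of each row of $B$ are natural numbers with sum at most $c$.

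For a concatenation $uv$ we have
\begin{equation}\label{eq:effect}
M_{uv}=M_vM_u,\qquad s_{uv}=M_vs_u+s_v.
\end{equation}
The tests of $uv$ are those of $u$ together with those of $v$, the latter transformed by
\begin{equation}\label{eq:test}
\text{kind }(i,B),\text{ offset }o\quad\longmapsto\quad\text{kind }(i,BM_u),\text{ offset }Bs_u+o.
\end{equation}

The {\em dimension} $d$ of $\A$ is $c$ plus the number of pairs $(i,A_iM)$ with $M\in\M$. If each atom mentions at most $r$ stopwatches, then $d\le c+k(c+1)^r$.

\section{A threshold scheme for Regulation 561}\label{sec:561}

The automaton in \cite[Section 4]{MJ} becomes a threshold scheme after three changes.

First, its bits and its counters, whose bounds are at most 4, move into the states. Second, equations are split into two inequalities, and strict inequalities become weak ones by shifting the constant. Third, we remove the only subtraction. A reduced weekly rest records the missing time by $x_{c1}:=45h-x_{wr}$, and the compensation is later checked by $x_{cr}\ge x_{c1}$. We instead copy $x_{c1}:=x_{wr}$, check $45h\le x_{cr}+x_{c1}$, and remember in the state whether compensation is due. The negated check and the register $x_{c2}$ are treated in the same way.

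All remaining actions are resets and copies, and all guards compare one stopwatch, or a sum of two, with a constant. The scheme is the same whether time is measured in minutes or in seconds.

\begin{remark}
That automaton detects the change of the week by a guard $x_{\textit{week}}=168h$. With a tolerance, the weeks found in this way can drift away from the calendar. For model-checking one should therefore mark the beginnings of weeks in the input word, an option mentioned in \cite{MJ}.
\end{remark}

\section{Theory of stopwatch schemes}\label{sec:theory}

In Sections~\ref{sec:timetables} and \ref{sec:design}, $\A$ is a threshold scheme and time is discrete or continuous. We keep only the row of $A_i$ that belongs to the sum in atom $i$. So in a kind $(i,B)$ the matrix $B$ is a row vector, and offsets are numbers. A kind is upper or lower according to its atom. For a kind $\kappa$ occurring in $u$, let $\theta_u(\kappa)$ be the largest offset of a test of this kind if $\kappa$ is upper, and the least one if $\kappa$ is lower.

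\subsection{Timetables}\label{sec:timetables}

\begin{definition}
A {\em loop} is a computation $u$ from a state to itself with $M_uM_u=M_u$. A {\em timetable} is an expression for a computation, built from steps by concatenation and by powers $T^n$, where $n\ge2$ and $T$ denotes a loop. Its {\em size} is the number of steps and powers written in it.
\end{definition}

We prove a form of Theorem~\ref{thm:timetable} that does not mention constants.

\begin{definition}
A computation $u'$ {\em $\rho$-imitates} $u$ if both have the same first state, last state and matrix, if $s_u/\rho\le s_{u'}\le\rho s_u$, and if every kind $\kappa$ occurring in $u'$ occurs in $u$ and satisfies
$$\theta_{u'}(\kappa)\le\rho\,\theta_u(\kappa)\ \text{ if $\kappa$ is upper},\qquad \theta_u(\kappa)\le\rho\,\theta_{u'}(\kappa)\ \text{ if $\kappa$ is lower}.$$
\end{definition}

A $\rho$-imitation of a legal computation is $\rho$-legal. A $\rho'$-imitation of a $\rho$-imitation is a $\rho\rho'$-imitation. By \eqref{eq:effect} and \eqref{eq:test}, replacing each factor of $u_1\cdots u_n$ by a $\rho$-imitation gives a $\rho$-imitation of the product, with no dependence on $n$.

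The first lemma is an approximate version of the usual decomposition of a walk into cycles.

\begin{lemma}\label{lem:walk}
Let $K\ge1$ be an integer, and consider a directed multigraph with at most $H$ vertices and edge weights in $\R_{\ge0}^c$. For every walk of weight $W$ there is a walk
$$p_0\,C_1^{n_1}\,p_1\cdots C_m^{n_m}\,p_m$$
with the same ends and with weight between $(1-1/K)W$ and $W$, where the $C_j$ are cycles and the $p_j$ and $C_j$ have total length at most $H^2+H(c^2K+c)$.
\end{lemma}

\begin{proof}
Cut the walk at the first visit of each vertex. This gives at most $H$ pieces. From each piece delete simple cycles until no vertex repeats in it. The remaining walk has length below $H^2$ and still visits every vertex of the original walk. So any deleted cycle can be reinserted any number of times.

Call a deleted cycle {\em heavy} if its weight exceeds $W/(cK)$ in some coordinate. There are at most $c^2K$ heavy cycles, and we reinsert each once. By Carath\'eodory's theorem for cones, the total weight of the other deleted cycles is a combination of the weights of at most $c$ of them, with real coefficients $\mu_j\ge0$. Reinsert these $\lfloor\mu_j\rfloor$ times. The weight lost is at most $c\cdot W/(cK)$.
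\end{proof}

The next lemma is the main step. In a long product of loops, part of each stopwatch value stems from the most recent loop, and the rest has accumulated over all earlier ones. The recent part varies arbitrarily, but an error in it does not propagate. Errors in the accumulated part do propagate, but this part is monotone. We treat the recent part as a vertex and the accumulated part as a weight.

\begin{lemma}\label{lem:loops}
From $\A$ and a rational $\rho>1$ one can compute $F\ge2$ with the following property. If $u_1,\ldots,u_n$ are loops at the same state with the same matrix $E$, then $u=u_1\cdots u_n$ is $\rho$-imitated by a product of the $u_j$ that can be written with at most $F$ symbols $u_j$ and powers.
\end{lemma}

\begin{proof}
Choose an integer $K>2c$ with $(1-1/K)(1-2c/K)\ge1/\rho$. Then also $1+2c/K\le\rho$. Put $s_j:=s_{u_j}$, $e_j:=Es_j$ and $y_j:=e_1+\cdots+e_j$, with $y_0:=0$. Since $E$ is idempotent, \eqref{eq:effect} gives for every sequence of indices
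\begin{equation}\label{eq:idem}
s_{u_{j_1}\cdots u_{j_m}}=s_{j_m}+e_{j_1}+\cdots+e_{j_{m-1}}.
\end{equation}

{\em Construction.} Let $\Gamma$ be the set of numbers $\theta_u(\kappa)\cdot l/K$, where $\kappa$ occurs in $u$ and $l\in\{0,\ldots,K\}$. Two numbers are {\em alike} if they compare in the same way ($<$, $=$ or $>$) with every member of $\Gamma$. The classes are intervals, and there are at most $h:=2d(K+1)+1$ of them. Vectors are alike, written $\sim$, if they are alike in each coordinate.

Call an index $j$ {\em free} if $1<j<n$ and $y_{j-2}\sim y_j$, and {\em fixed} otherwise. The sequence $y_0,y_1,\ldots$ is nondecreasing, so it changes its class fewer than $ch$ times. Hence at most $2ch+2$ indices are fixed. A {\em stretch} is a maximal interval $[\alpha,\beta]$ of free indices. For a stretch, the vectors $y_{\alpha-2},\ldots,y_\beta$ are all alike.

View each index $j\ge2$ as an edge of weight $e_j$ from the class of $s_{j-1}$ to the class of $s_j$. Then $2,3,\ldots,n$ is a walk in a multigraph with at most $h^c$ vertices. For each stretch, apply Lemma~\ref{lem:walk} to the subwalk $\alpha,\ldots,\beta$, in the multigraph that has only these edges, and substitute the result. We obtain indices $j_1=1,j_2,\ldots,j_m=n$ and put $u':=u_{j_1}\cdots u_{j_m}$. The number of symbols and powers needed to write $u'$ is bounded by a computable function of $c$, $h$ and $K$. This defines $F$.

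{\em Verification.} Clearly $u'$ has the same ends and matrix as $u$. Every stretch retains between $1-1/K$ times its weight and its full weight. So \eqref{eq:idem} gives $(1-1/K)s_u\le s_{u'}\le s_u$.

The tests in the first factor are unchanged. Consider a position $p\ge2$ and put $j:=j_p$, $j':=j_{p-1}$ and $z:=e_{j_1}+\cdots+e_{j_{p-2}}$. Note that $j\ge2$. Because $j_2,\ldots,j_m$ is a walk starting in the class of $s_1$, we have $s_{j'}\sim s_{j-1}$. We claim that
\begin{equation}\label{eq:sandwich}
(1-1/K)\,y\le z\le y'\qquad\text{for some vectors }y\sim y'\sim y_{j-2}.
\end{equation}
If $j'$ is fixed, the inequalities hold with $y=y'=y_{j'-1}$. In this case either $j=j'+1$, or a stretch $[\alpha,\beta]$ begins at $\alpha=j'+1$ and $\alpha\le j\le\beta+1$. Either way $y_{j'-1}\sim y_{j-2}$. If $j'$ lies in a stretch $[\alpha,\beta]$, the inequalities hold with $y=y_{\alpha-1}$ and $y'=y_\beta$. Again $\alpha\le j\le\beta+1$, so both vectors are alike $y_{j-2}$. This proves \eqref{eq:sandwich}.

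Now take a test of $u_j$ of kind $(i,B)$ and offset $o$. It has kind $\kappa=(i,BE)$ both in $u$ and at position $p$ of $u'$. Its offsets there are, respectively,
$$\omega=B(s_{j-1}+y_{j-2})+o\qquad\text{and}\qquad\omega'=B(s_{j'}+z)+o.$$
Let $\theta:=\theta_u(\kappa)$. Call an entry of $s_{j-1}$ or $y_{j-2}$ {\em relevant} if the corresponding entry of $B$ is nonzero, hence at least 1. Observe that if two numbers are alike and one is at most $\theta$, then they differ by at most $\theta/K$. This includes the case $\theta=0$.

If $\kappa$ is upper, then $\omega\le\theta$, so all relevant entries are at most $\theta$. Therefore
$$\omega'\le B(s_{j'}+y')+o\le\omega+2c\theta/K\le\rho\theta.$$
If $\kappa$ is lower, then $\omega\ge\theta$. Put $\omega'':=B(s_{j'}+y)+o$, so that $\omega'\ge(1-1/K)\omega''$. If some relevant entry is at least $\theta$, then so is the corresponding entry of $s_{j'}$ or $y$, and $\omega''\ge\theta$. Otherwise $\omega''\ge\omega-2c\theta/K$. In both cases $\omega'\ge\theta/\rho$.
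\end{proof}

We can afford only boundedly many nested applications of this lemma. The following theorem shows that no more are needed.

\begin{theorem}[Simon \cite{Simon}]\label{thm:simon}
Given a morphism from the nonempty words over an alphabet to a finite semigroup $G$, every nonempty word is the root of a tree of height at most $9|G|$ with these properties. The leaves are letters. Each inner node is the concatenation of its children. If a node has more than two children, then all of them are mapped to the same idempotent.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:timetable}]
Let $G:=(Q\times\M\times Q)\cup\{0\}$, where $(p,M,q)(q,M',q'):=(p,M'M,q')$ and all other products are $0$. Map each step to its first state, matrix and last state. A computation is mapped to an idempotent exactly if it is a loop. Choose a rational $\rho>1$ with $\rho^{9|G|}\le1+\eps$, and take $F$ from Lemma~\ref{lem:loops}.

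Given a legal computation, apply Theorem~\ref{thm:simon} to it, viewed as a word over its steps. We show by induction that a node of height at most $l$ is $\rho^l$-imitated by a computation with a timetable of size at most $F^l$. This is clear for leaves. For a node with at most two children, concatenate their timetables. For any other node, apply Lemma~\ref{lem:loops} to the children and then replace each child by the timetable of its imitation. Imitation preserves ends and matrices, so powers are applied only to loops. Hence $N:=F^{9|G|}$ is as required.
\end{proof}

\subsection{Design and consistency-checking}\label{sec:design}

We use two standard facts (see \cite{BPR}). By Tarski's theorem, the ordered field of reals has effective quantifier elimination. And a semialgebraic function from $\R_{\ge0}$ to $[0,\infty]$ is eventually $\infty$, eventually $0$, or asymptotic to $C\ell^\alpha$ with $C>0$ and $\alpha$ rational.

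\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $\rho:=1+\eps/3$, so that $\rho^2\le1+\eps$. Take $N$ from Theorem~\ref{thm:timetable} for the tolerance $\eps/3$. A {\em form} arises from a timetable of size at most $N$ that leads from {\em start} to {\em accept}: replace the length of each delay by a new variable, and each exponent by $m+2$ for a new variable $m$. The ends, the matrix and the occurring kinds of a subexpression do not depend on the values of the variables, because powers are applied to loops. So there are finitely many forms, and we can list them.

For each subexpression $u$ of a form we express the entries of $s_u$ and the numbers $\theta_u(\kappa)$ as terms in the variables. For steps this is trivial. For concatenations use \eqref{eq:effect} and \eqref{eq:test}. Now let $u=v^{m+2}$ and $E:=M_v$. Then $s_u=s_v+(m+1)Es_v$. The first copy of $v$ contributes the tests of $v$. For each kind $(i,B)$ of $v$, the later copies contribute tests of kind $(i,BE)$, whose extreme offset is
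$$B(s_v+mEs_v)+\theta_v(i,B)\ \text{ if $i$ is upper},\qquad Bs_v+\theta_v(i,B)\ \text{ if $i$ is lower}.$$
Contributions to the same kind are combined by $\max$ or $\min$.

The resulting terms are built from variables and natural numbers by $+$, $\cdot$, $\max$ and $\min$. They make sense for nonnegative real arguments and are monotone. By induction on the size, multiplying all variables by $\sigma\ge1$ multiplies a term by at most $\sigma^N$.

Choose $K\in\N$ with $(1+1/K)^N\le\rho$, and let $D:=\{0,1,\ldots,K\}\cup[K,\infty)$. Let the variables that stand for natural numbers range over $D$, and the others over $\R_{\ge0}$. Define $S$ as the set of $\bar t\in\R^k_{\ge0}$ such that, for some form $u$ and some values of its variables,
$$\theta_u(i,B)\le\rho t_i\ \text{ for its upper kinds},\qquad t_i\le\rho\,\theta_u(i,B)\ \text{ for its lower kinds}.$$
By Tarski's theorem we can compute a quantifier-free definition of $S$. Since $\N\subseteq D$, Theorem~\ref{thm:timetable} gives $\Con_1(\A)\subseteq S$.

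Conversely, let $\bar t\in S$, and round down the witnessing values that range over $D$. Each shrinks by a factor of at most $1+1/K$. So no term grows, and none shrinks by a factor of more than $\rho$. The rounded values define a computation, and it is $\rho^2$-legal for $\bar t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
Compute $S$. For (a), evaluate its definition at $\bar t$. For (b), decide by Tarski's theorem whether $P$ meets $S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Take $\rho=1+\eps$ with $\rho t<t+1$ for every fixed constant $t$. On integers, the factor $\rho$ then does not change the atoms with fixed constants. View the set $S$ of Theorem~\ref{thm:design} as a set of pairs $(\ell,m)$, and let $\gamma(\ell):=\inf\{m\mid(\ell,m)\in S\}$. This function is semialgebraic. A computation that is $\rho$-legal for $(\rho\ell,m)$ is legal for $(\ell,\lfloor\rho m\rfloor)$. Hence
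$$\gamma(\ell)\le g(\ell)\le\rho\,\gamma(\rho\ell).$$
If $\gamma$ is eventually $\infty$ or eventually $0$, then so is $g$. Otherwise $\gamma$ is asymptotic to some $C_\rho\ell^\alpha$, and
$$C_\rho\le\liminf_{\ell\to\infty} g(\ell)/\ell^\alpha\le\limsup_{\ell\to\infty} g(\ell)/\ell^\alpha\le\rho^{1+\alpha}C_\rho.$$
So neither the case nor $\alpha$ depends on $\rho$. Letting $\rho$ tend to 1 shows that $g(\ell)/\ell^\alpha$ converges. By Tarski's theorem we can determine the case, find $\alpha$ by trying all rationals, and approximate $C_\rho$.
\end{proof}

\begin{example}
Polyhedra do not suffice in Theorem~\ref{thm:design}. In continuous time, demand a sequence of shifts, each of length $t_1$ with driving time $t_2$, of total length $t_3$ and total driving time $t_4$. Counting shifts shows that $t_2t_3\le\rho^4t_1t_4$ on $\Con_\rho$. The points $(1,1/n,n,1)$, for integers $n\ge1$, lie in $\Con_1$. If finitely many convex sets cover them, one set contains two such points with $n'>4\rho^4n$. Their midpoint violates the inequality.
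\end{example}

\begin{remark}
Section~\ref{sec:timetables} uses only that delays add nonnegative vectors. So Theorems~\ref{thm:timetable} and \ref{thm:design} persist if each stopwatch has an arbitrary nonnegative rate in each state, as meters for distance or pay do. The bound $N$ does not depend on the rates. They enter the terms above as coefficients and may be taken as further coordinates of $S$.
\end{remark}

\subsection{Model-checking and scheduling}

Now $\A$ is any scheme and time is discrete. We write $B^+,B^-$ for the two rows of $B$, and $o^+,o^-$ for the two entries of an offset; the sign $+$ refers to the left-hand side of the atom.

We summarize computations on longer and longer blocks of the input and round the summaries, as in \cite{Lampis,DGH}. Long blocks are rare, so we can afford to round them more carefully. A precision that grows with the level is also used for streaming coresets \cite{HM}.

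\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Let $K:=\lceil7/\eps\rceil$ and $R:=1+1/K$, so that $R^3\le1+\eps$. Let $\delta_j:=1/(4Kj^2)$ and $\sigma_j:=\prod_{1\le l\le j}(1+\delta_l)$. Then $\sigma_j\le e^{1/(2K)}\le R$.

{\em Records.} A {\em record} is a tuple $(p,q,M,s,\eta)$ with $p,q\in Q$, $M\in\M$ and $s\in\N^X$, where $\eta$ maps each kind to an integer multiple of $1/K$ or to $-\infty$. It {\em $\sigma$-describes} a computation $u$ from $p$ to $q$ if $M=M_u$, $s_u/\sigma\le s\le s_u$, and for each kind $\kappa$
\begin{equation}\label{eq:record}
\max\big(o^+/\sigma-\sigma Ro^-\big)\ \le\ \eta(\kappa)\ \le\ \max\big(o^+-o^-\big).
\end{equation}
The maxima range over the tests of $u$ of kind $\kappa$, and $\max\emptyset=-\infty$. The {\em exact} record of $u$ has $s=s_u$ and equality on the right of \eqref{eq:record}. It 1-describes $u$.

The {\em product} of $(p,q,M,s,\eta)$ and $(q,q',M',s',\eta')$ is $(p,q',M'M,M's+s',\eta'')$. Here $\eta''(\kappa)$ is the maximum of $\eta(\kappa)$ and of all numbers
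$$B^+s-RB^-s+\eta'(i,B)\qquad\text{with }(i,BM)=\kappa.$$
Suppose the factors $\sigma$-describe $u$ and $v$, where $1\le\sigma\le R$. Then
$$B^+s_u/\sigma-\sigma RB^-s_u\ \le\ B^+s-RB^-s\ \le\ B^+s_u-B^-s_u.$$
By \eqref{eq:effect} and \eqref{eq:test}, the product $\sigma$-describes $uv$.

To {\em round at level $j$}, replace each entry of $s$, and each finite $K\eta(\kappa)$, by the largest integer not above it that has at most $\lceil\log_2(1/\delta_j)\rceil+1$ significant binary digits. This divides a positive number by at most $1+\delta_j$ and multiplies a negative one by at most $1+\delta_j$. So a lower bound $a-b$ with $a,b\ge0$ turns into the lower bound $a/(1+\delta_j)-(1+\delta_j)b$. Hence rounding at level $j$ turns a $\sigma_{j-1}$-description into a $\sigma_j$-description.

{\em Model-checking.} The exact record of a computation extended by one step is determined by the step and the previous exact record. For computations that read at most one letter, all finite entries of $s$ and $\eta$ are integers in $[-c,c]$. So a graph search finds the exact records of all computations that read a given letter, or the empty word. This settles the case of empty $w$.

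Otherwise, for $j=0,\ldots,\lceil\log_2|w|\rceil$, divide $w$ into blocks of length $2^j$, the last possibly shorter. For a block of level 0, store the exact records for its letter. For a block of level $j\ge1$, store all products of a record of its first half and a record of its second half, rounded at level $j$. If the second half is missing, only round. Cutting a delay in two changes neither effects nor tests. So, by induction, every computation reading a block of level $j$ is $\sigma_j$-described by a stored record, and every stored record $\sigma_j$-describes such a computation.

Call a record for the whole word {\em good} if it leads from {\em start} to {\em accept} and, for all kinds $(i,B)$, we have $\eta(i,B)\le t_i$ when atom $i$ has the first form, and $\eta(i,B)\le-t_i$ when it has the second. Accept if there is a good record.

By the right inequality of \eqref{eq:record}, a record describing a legal computation is good. Conversely, let a good record describe $u$. By the left inequality, each test of $u$ satisfies $o^+/R-R^2o^-\le\pm t_i$, with the sign given by the form of its atom. This yields $o^+\le R^3(o^-+t_i)$, respectively $o^++t_i\le R^3o^-$. So $u$ is $(1+\eps)$-legal.

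{\em Running time.} At level $j$ the entries of $s_u$ are at most $2^j$, and offsets are at most $c2^j$. So the rounded integers have absolute value at most $4Kc2^j$, and each has $(Kcj)^{O(1)}$ possible values. A block therefore has at most $|Q|^2(c+1)^c(Kcj)^{O(d)}$ records, and it is processed in time polynomial in this bound. There are at most $3|w|/2^j$ blocks of level $j$. The claim follows from $\sum_j j^{O(d)}/2^j\le(2d)^{O(d)}$.

{\em Scheduling.} Append $n$ wildcards to $w$. For a wildcard, store the exact records for all letters, with score 1 for $a$ and score 0 otherwise. Records for the letters of $w$ have score 0. Scores add up in products. For each record keep the largest score obtained, together with the letter or the pair of records that gave it. By induction, these pointers lead to a word with that score which is read by a computation the record describes. Also, every computation matching a block is described by a stored record with at least its score. Output the word $v$ recovered from a good record of largest score, or ``illegal'' if no record is good.
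\end{proof}

\subsection{Beyond automata}\label{sec:logic}

A {\em duration sentence} has the form $\exists Z_1\cdots\exists Z_m\,\psi$. Here $\psi$ is built from $\mathsf{MSO}$ formulas and {\em duration atoms} by $\wedge$, $\vee$ and arbitrary quantifiers over positions and over set variables other than the $Z_j$. The $i$-th duration atom is $V\le t_i$ or $t_i\le V$, where $t_i\in\N$ and $V$ is a sum of terms $|Z_j\cap[x,y]|$ with position variables $x,y$. A word is {\em $\rho$-legal} if it satisfies the sentence with the right-hand sides of these atoms multiplied by $\rho$. The size $\|\varphi\|$ does not count the constants.

Letters and plain time can be measured, since $\psi$ can say which positions $Z_j$ contains. The negation of a duration atom is again one, with a shifted constant. Thus duration sentences subsume discrete time $\mathsf{MTL}$, $\mathsf{TPTL}$ without congruences, and the discrete duration calculus with constant bounds on durations.

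The idea of the proof is to let stopwatches lay out evenly spaced marks, and to let the formula count marks. A similar device is the alternating colour technique of \cite{KPV}.

\begin{proof}[Proof of Theorem~\ref{thm:logic}]
Let $r$ bound the number of summands in an atom. Let $K\ge2$ be an integer depending only on $r$ and $\eps$, to be chosen below. An atom with $t_i<K(K+1)$ is replaced by an equivalent first-order formula.

Consider another atom, with constant $t=t_i$. For each $j$ introduce a set variable $T_{ij}$, whose elements we call {\em marks}. Cut the word after each mark; the last piece may be empty. Say that $T_{ij}$ is {\em $(\alpha,\beta)$-spaced} if every piece contains at most $\beta$ elements of $Z_j$, and every piece but the last contains at least $\alpha$. The interval $[t/(K+1),t/K]$ has length at least 1, so it contains a positive integer. Hence for every $Z_j$ there is a $(t/(K+1),t/K)$-spaced set.

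Widen these limits by the factor $1+1/K$ to
$$\alpha:=tK/(K+1)^2,\qquad\beta:=t(K+1)/K^2,$$
and assume that all $T_{ij}$ are $(\alpha,\beta)$-spaced. Let $\nu$ be the sum $V$ with each $Z_j$ replaced by $T_{ij}$. An interval with $l$ marks meets at most $l+1$ pieces and contains at least $l-1$ pieces that end in a mark. Therefore
$$(\nu-r)\alpha\le V\le(\nu+r)\beta.$$
Replace $V\le t$ by $\nu\le t/\alpha+r$, and $t\le V$ by $t/\beta-r\le\nu$. The new bounds do not depend on $t$, so the new conditions are first-order formulas of size bounded in terms of $K$ and $r$. The old atom implies the new one. The new one implies $V\le(t/\alpha+2r)\beta$, respectively $V\ge(t/\beta-2r)\alpha$. Divided by $t$, these two bounds depend only on $K$ and $r$, and they tend to 1 as $K$ grows. Choose $K$ so that both quotients lie between $1/(1+\eps)$ and $1+\eps$.

These replacements turn $\psi$ into an $\mathsf{MSO}$ formula $\psi'$ with free variables $Z_j$ and $T_{ij}$. By B\"uchi's theorem \cite{Buchi}, we can compute a finite automaton that accepts the words, annotated with these sets, that satisfy $\psi'$. We turn it into a threshold scheme $\A$. The states of $\A$, besides {\em start} and {\em accept}, are the transitions of the finite automaton. They are labeled by their letters without annotation and are connected in the evident way.

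One stopwatch $z$ is always active and is reset by every transition. Transitions from {\em start} check $z\le0$, and all others check $1\le z\le1$. On integers, the factor $1+1/K$ does not change these guards. For each $T_{ij}$, a stopwatch $x_{ij}$ is active in the states annotated with $Z_j$. A transition leaving a state annotated with $T_{ij}$ checks $t_i/(K+1)\le x_{ij}\le t_i/K$ and resets $x_{ij}$. Transitions to {\em accept} also check $x_{ij}\le t_i/K$.

Duration atoms occur positively in $\psi$. Hence every word that is legal for $\varphi$ is legal for $\A$, and every word that is $(1+1/K)$-legal for $\A$ is $(1+\eps)$-legal for $\varphi$. The size of $\A$ is bounded by a computable function of $\|\varphi\|$ and $\eps$. Now apply Theorem~\ref{thm:mc} and Corollary~\ref{cor:consistency}(a) with tolerance $1/K$.
\end{proof}

\section{Discussion and two lower bounds}\label{sec:discussion}

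\subsection{Summary}

We return to the three requirements that \cite{MJ} places on a model of algorithmic law.

\paragraph{Expressivity} Threshold schemes cover the formalization of Regulation 561 in \cite{MJ}. Duration sentences include all of $\mathsf{MSO}$.

\paragraph{Naturality} A duration sentence can say that the rests of a driver admit a classification under which every article holds. Each article can be stated with its own quantifiers, and each limit occupies one symbol.

\paragraph{Tractability} With a tolerance, the three problems of \cite{MJ} are fixed-parameter tractable for these formalisms, and the parameter ignores the constants. This is an asymptotic statement. The function $f$ is large, and for Regulation 561 measured in minutes we do not claim a better numerical bound than \cite{MJ}. Our bound on the cost per letter, however, does not grow when the unit of time is refined. We leave open whether consistency with a tolerance is decidable for schemes that compare stopwatches with each other.

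\subsection{The tolerance is needed}

The reduction in \cite{MJ} compares stopwatches with each other, so it does not apply to threshold schemes. Bin packing does. It asks whether items of sizes $a_1,\ldots,a_n\le T$ fit into $b$ bins of capacity $T$. With parameter $b$ it is $\mathsf{W}[1]$-hard for unary sizes \cite{JKMS}. Under the Exponential Time Hypothesis (ETH), it cannot be solved for fixed numbers $b$ of bins in time $2^{o(n)}T^{o(b)}$ \cite[Theorem 1.1]{BDW}.

\begin{proposition}
Exact model-checking for threshold schemes is $\mathsf{W}[1]$-hard with parameter $\|\A\|$. Under ETH, model-checking with tolerance $\eps$ cannot be done in time $f(\|\A\|)\cdot(|w|/\eps)^{o(d)}$ for any computable $f$.
\end{proposition}

\begin{proof}
Let $w:=0\,1^{a_1}\cdots0\,1^{a_n}$. The state {\em start} has label 0, and a stopwatch $z$ is active only there. For each bin $j$ there is a state $q_j$ with label 1, and a stopwatch $x_j$ active only there. The transition from {\em start} to $q_j$ checks $1\le z$, and the transition back resets $z$. So each item is read in a single state $q_j$. The transition from {\em start} to {\em accept} checks $x_j\le T$ for all $j$.

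Then $w$ is legal exactly if the items fit. The scheme depends only on $b$, we have $d=O(b)$, and $|w|\le n(T+1)$. For $\eps=1/(T+1)$, legal and $(1+\eps)$-legal coincide.
\end{proof}

Thus, under ETH, the exponent of $1/\eps$ in Theorem~\ref{thm:mc} is optimal up to a constant factor.

\subsection{Measured sets cannot be quantified freely}

For comparisons involving universally quantified sets, \cite[Theorem 19]{DGH} proves that approximate evaluation is $\mathsf{W}[1]$-hard on paths. With more alternation, one fixed sentence and comparisons with a constant are already enough for $\mathsf{NP}$-hardness.

\begin{proposition}
There is a sentence of $\mathsf{MSO}$ with positive occurrences of atoms $|Y|\le t$ and $t\le|Z|$, for universally quantified $Y,Z$, such that for every fixed $\rho\ge1$ it is $\mathsf{NP}$-hard, given $w$ and $t$, to distinguish legal words from words that are not $\rho$-legal.
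\end{proposition}

\begin{proof}
We may assume that $\rho$ is an integer, and we reduce from 3-colourability. Let $b:=\rho(\rho+1)+1$. Name the vertices by bit strings of equal, logarithmic length. Write the $j$-th bit of a name as a block of $b^j$ copies of that bit. Let $u$ list the edges as pairs of names, with separators between blocks, names and edges. Its length $t:=|u|$ is polynomial. Let $w$ consist of $\rho t+1$ separated copies of $u$.

The sentence says the following. There is a 3-colouring of the occurrences of names, with different colours on the two ends of each listed edge, such that:
\begin{enumerate}\itemsep=0pt
\item[--] for every choice of two differently coloured occurrences in each copy,
\item[--] there is a choice of one block in each of them, with different bits in each copy, such that
\item[--] whenever some of the copies give one of their two chosen blocks to $Y$ and the other to $Z$, we have $|Y|\le t$ or $t\le|Z|$.
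\end{enumerate}

If the graph is 3-colourable, colour the occurrences accordingly. Differently coloured occurrences then have different names. Choose blocks at a position where the names differ. Then $|Y|=|Z|$, so $w$ is legal.

Otherwise, for every colouring as in the sentence, each copy contains two differently coloured occurrences of the same name. Choose these. Blocks with different bits then have lengths that differ by a factor of at least $b$. Going through the copies, give the longer block to $Y$ and the shorter to $Z$, until $|Y|>\rho t$. Then $|Y|\le(\rho+1)t$, so $\rho|Z|\le\rho|Y|/b<t$. Hence $w$ is not $\rho$-legal.
\end{proof}

\end{document}
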